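# Cooperative Actor-Critic via TD Error Aggregation: A Counterexample and a Short Proof of a Corrected Convergence Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked agents can learn a joint policy by sharing only their temporal difference (TD) errors. Figura, Lin, Liu and Gupta proposed an actor-critic algorithm of this kind. Their main theorem states that its policy parameters converge with probability one to stationary points of a projected ODE. We show that this statement is false, so it cannot be proved at full strength. In a four-state example satisfying all of its assumptions, every sample path stays away from the stationary points.

We then give a short, self-contained proof of a corrected theorem. If the critic step size is nonincreasing, the policy parameters converge to a compact invariant set of the ODE. If the mean update also has a suitable potential, this set consists of stationary points. Neither added hypothesis can be deleted. The proof uses no general theorem on stochastic approximation.

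## 1 Introduction

In cooperative multi-agent reinforcement learning, several agents act in one environment and try to increase the average of their returns. Training is difficult when states, rewards and value estimates are private and messages can be late or lost. Figura, Lin, Liu and Gupta [1] address this with a decentralized actor-critic (AC) algorithm. Each agent trains a local critic, relays TD errors, and updates its actor with the delayed team-average TD error.

Their main result [1, Theorem 4] asserts that the actors converge to stationary points of the mean ODE. The analysis quotes four theorems on stochastic approximation and appeals to the two-timescale principle. Two of its steps fail: the mean actor update is taken to be a gradient, and a critic bound obtained for a frozen policy is used while the policy moves. Each failure yields a counterexample. Once the missing hypotheses are supplied, a direct proof is available.

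### 1.1 Related work

Biased policy gradients are known to need care. Nota and Thomas [2] show that the usual discounted update in episodic problems need not be a gradient. Konda and Tsitsiklis [3] match the critic features to the actor, and Bhatnagar et al. [4] conclude convergence only to a neighborhood of the local maxima. Our first counterexample is closest in spirit to [2], but concerns a continuing problem and the sampled, delayed and projected iterates themselves. We know of no earlier counterexample to [1, Theorem 4].

Table 1 lists the nearest convergence analyses. Borowski and Miasojedow [5] treat one timescale with projection onto a box. Singh, Borkar and Moulines [6] obtain rates for projected two-timescale schemes under a Lyapunov condition. Mahadevan et al. [7] prove stability of unprojected schemes whose ODEs have globally stable equilibria. These works cover more general recursions. Our proof is short because it uses the specific form of the TD update and does not seek rates.

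**Table 1.** Convergence analyses closest to this paper

| Bound on the fast iterate | Main tools | Reference |
|---|---|---|
| for a frozen policy only | four quoted general theorems | [1] |
| no fast iterate | ODE method | [5] |
| assumed, or enforced by projection | Poisson equation, Skorokhod map | [6] |
| proved | rescaled ODEs | [7] |
| proved | sums over short blocks | this paper |

Most of our ingredients are classical.

- Controlling noise through sums over time windows is due to Kushner and Clark [8], and the separation of timescales follows Borkar [9].
- Our martingale decomposition is of the type used by McLeish [10].
- Positivity of the mean TD matrix is from Tsitsiklis and Van Roy [11]. Pathwise estimates of TD iterates by expanding a square appear in [12, 13].
- The formula for a clipped sum is Lindley's [14].
- The condition on the critical values of a potential follows Benaïm [15].
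- The first counterexample uses an observation from weight normalization [16]: the gradient of a scale-invariant function is orthogonal to its argument.

### 1.2 Contribution

We disprove [1, Theorem 4] for every number of agents, discount factor and latency (Proposition 4). We then prove a corrected version (Theorem 3), in which the policies need only be continuously differentiable and the critics are not projected. The critic theorem [1, Theorem 3] follows under the standing assumptions of [1], with nothing added.

The simplification comes from one lemma, applied once to the critic and once to the actor. It cuts time into blocks of total step size $h_k\to0$ on which the accumulated noise is at most $h_k^2$. Each block is then a noise-free Euler step with a negligible error. Besides elementary analysis and linear algebra, we use Doeblin's bound for finite Markov chains, the convergence of $L^2$-bounded martingales, and the Arzelà–Ascoli theorem. No lemma of [1] is used.

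## 2 Background

This section recalls the model of [1]. We write $|\cdot|$ for the Euclidean norm and $C$ for a deterministic constant that may change from line to line.

### 2.1 Multi-agent Markov decision process

There are $N$ agents. The global state $s=(s^1,\dots,s^N)$ and action $a=(a^1,\dots,a^N)$ range over finite sets, and the next state has law $p(\cdot\mid s,a)$. A transition $\xi=(s,a,s')$ gives agent $i$ the reward $r^i(\xi)$. Actions are drawn from
$$\pi_\theta(a\mid s)=\prod_i\pi^i(a^i\mid s^i;\theta^i),\qquad \theta=(\theta^1,\dots,\theta^N)\in\Theta .$$
The resulting state chain has transition matrix $P_\theta$ and stationary distribution $d_\theta$. The stationary mean of a function $f(\theta,\xi)$ is
$$\bar f(\theta)=\sum_{s,a,s'}d_\theta(s)\,\pi_\theta(a\mid s)\,p(s'\mid s,a)\,f(\theta,\xi).$$

**Assumption 1.** There is an integer $K\ge0$ such that, despite delays and dropouts, a message that the agents keep forwarding reaches all of them within $K$ steps.

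### 2.2 Objective

Let $V^i_\theta$ be the value function of agent $i$ for the discount factor $\gamma\in[0,1)$. The team objective is
$$J(\theta)=\frac1N\sum_i\sum_sd_\theta(s)V_\theta^i(s).$$

## 3 Methodology

We first write the algorithm as a pair of recursions. We then bound the growth of the critic by an argument that involves no probability.

### 3.1 The algorithm as a delayed recursion

Agent $i$ has a linear critic with parameter $v^i$ and features $\phi^i(s)$ that depend only on $s^i$. Put
$$\delta^i(v,\xi)=r^i(\xi)+\gamma\phi^i(s')^Tv^i-\phi^i(s)^Tv^i,\qquad \delta=\frac1N\sum_i\delta^i,\qquad \eta(\theta,\xi)=\nabla_\theta\log\pi_\theta(a\mid s).$$

At time $t$ the agents play $\pi_{\theta_t}$ and generate $\xi_t=(s_t,a_t,s_{t+1})$. They forward all recent TD errors known to them. By Assumption 1, each agent therefore knows $\delta(v_t,\xi_t)$ at time $t+K$. The network plays no other role.

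Write $x_t=\theta_{t+K}$ and let $\Pi$ be the Euclidean projection onto $\Theta$. The algorithm of [1] is
$$v^i_{t+1}=v^i_t+\beta_t\,\delta^i(v_t,\xi_t)\,\phi^i(s_t),\tag{1}$$
$$x_{t+1}=\Pi[x_t+\alpha_tY_t],\qquad Y_t=\delta(v_t,\xi_t)\,\eta(\theta_t,\xi_t),\tag{2}$$
with given $v_0$ and $\theta_0=\dots=\theta_K\in\Theta$. The variant for acyclic graphs in [1] is designed to produce the same iterates.

Stacking the critics turns (1) into
$$v_{t+1}=v_t+\beta_t\big(b(\xi_t)-A(\xi_t)v_t\big).$$
Here $b$ has blocks $r^i(\xi)\phi^i(s)$, and $A$ is block diagonal with blocks $\phi^i(s)(\phi^i(s)-\gamma\phi^i(s'))^T$.

### 3.2 A pathwise bound for the critic

The actor step has size at most $C\alpha_t(1+|v_t|)$, so a large critic can make the policy move quickly. On the event
$$\Omega_0=\{\alpha_t|v_t|\to0\}$$
we do have $\theta_{t+1}-\theta_t\to0$. This event includes every path with bounded critics. For the usual step sizes it includes every path.

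**Lemma 1.** *Let $\beta_t$ be positive, nonincreasing and square summable. Then $\sup_t\beta_t|v_t|^2<\infty$ along every trajectory. If also $\alpha_t=o(\beta_t)$, then $\Omega_0$ is the whole sample space.*

*Proof.* Fix an agent and drop its index. Take $t$ so large that $\beta_t\le1$ and $2\beta_t\max_s|\phi(s)|^2\le1$. Put $u_t=\phi(s_t)^Tv_t$, $u_t'=\phi(s_{t+1})^Tv_t$ and $r=r(\xi_t)$. Since $2u_tu_t'\le u_t^2+(u_t')^2$,
$$2u_t(r+\gamma u_t'-u_t)\le 2ru_t-2(1-\gamma)u_t^2+\gamma\big((u_t')^2-u_t^2\big)\le C+\gamma\big((u_t')^2-u_t^2\big).$$
Also $|v_{t+1}-v_t|\le C\beta_t(1+|v_t|)$, so $|(u_t')^2-u_{t+1}^2|\le C\beta_t(1+|v_t|^2)$. Squaring (1) now gives
$$|v_{t+1}|^2-\gamma\beta_tu_{t+1}^2\le|v_t|^2-\gamma\beta_tu_t^2+C\beta_t+C\beta_t^2|v_t|^2.\tag{3}$$

Let $W_t=\beta_t(|v_t|^2-\gamma\beta_tu_t^2)$, which is at least $\beta_t|v_t|^2/2$. The function $\beta\mapsto\beta(|v_{t+1}|^2-\gamma\beta u_{t+1}^2)$ is nondecreasing on $[0,\beta_t]$, and $\beta_{t+1}\le\beta_t$. Multiplying (3) by $\beta_t$ therefore yields
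$$1+W_{t+1}\le(1+C\beta_t^2)(1+W_t).$$
Hence $W_t$ is bounded, and so $\beta_t|v_t|\to0$. ∎

## 4 Convergence analysis

We state the assumptions and the claim of [1], followed by our theorems for the critic and the actor. The proofs are in Appendix B.

**Assumption 2.** The critics are linear, and for each $i$ the matrix with rows $\phi^i(s)^T$ has full column rank.

**Assumption 3.** The policies are positive and continuously differentiable in $\theta$. Every $P_\theta$ is irreducible and aperiodic.

**Assumption 4.** The rewards are bounded.

**Assumption 5.** The step sizes are deterministic and nonnegative, with $\sum_t\alpha_t=\sum_t\beta_t=\infty$, $\sum_t(\alpha_t^2+\beta_t^2)<\infty$ and $\alpha_t=o(\beta_t)$.

**Assumption 6.** The set $\Theta$ is a compact box $\prod_j[l_j,u_j]$ with $l_j<u_j$.

The matrix $\bar A(\theta)$ is invertible by Lemma 6 in Appendix A. The TD fixed point and the mean actor update are
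$$v^*(\theta)=\bar A(\theta)^{-1}\bar b(\theta),\qquad g(\theta)=\bar H(\theta),\quad\text{where } H(\theta,\xi)=\delta(v^*(\theta),\xi)\,\eta(\theta,\xi).$$
For $h>0$ put $G_h(\theta)=(\Pi[\theta+hg(\theta)]-\theta)/h$, and let $G=\lim_{h\downarrow0}G_h$. The projected ODE of [1] is
$$\dot\theta=G(\theta).\tag{4}$$
A solution is an absolutely continuous curve in $\Theta$ that satisfies (4) almost everywhere.

If $g_j=0$, then $[G_h]_j=0$. Otherwise, let $\rho_j$ be the distance from $\theta_j$ to the endpoint toward which $g_j$ points. Then
$$[G_h]_j=\operatorname{sign}(g_j)\min\{|g_j|,\rho_j/h\}.\tag{5}$$
Thus the set of stationary points is $Z=\{G=0\}=\{G_1=0\}$. It is compact because $G_1$ is continuous.

**Claim** ([1, Theorem 4]). *Under Assumptions 1–6, $\theta_t$ converges with probability one to a compact subset of $Z$.*

The argument in [1] lets $J'(\theta)$ be the stationary mean of $\sum_i\delta^i(v^*(\theta),\xi)$ and asserts that $\nabla J'=g$. Suppose that each agent's features span the constant functions. Then $\bar Av^*=\bar b$ forces every TD error to have mean zero, so $J'\equiv0$ whatever $g$ is. Section 5 shows that no other choice of $J'$ saves the Claim. We therefore make the potential a hypothesis, in a form that only compares signs.

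**Assumption 7.** There is a continuously differentiable $F$ on $\Theta$ such that, for every $j$, we have $g_j\,\partial_jF>0$ wherever $g_j\ne0$. Moreover, $F(Z)$ has empty interior.

This holds whenever $g=\nabla F$ with $F$ of class $C^n$, where $n=\dim\Theta$. Indeed, each point of $Z$ is then a critical point of $F$ restricted to the relatively open face that contains it. The critical values of a real $C^n$ function of at most $n$ variables form a null set [17].

**Theorem 2 (critic).** *Under Assumptions 1–6, with probability one on $\Omega_0$, the sequence $v_t$ is bounded and $v_t-v^*(\theta_t)\to0$. The same holds for a frozen policy, $\alpha_t\equiv0$, in which case $\Omega_0$ is the whole sample space.*

**Theorem 3 (actor).** *Under Assumptions 1–6, the following hold with probability one on $\Omega_0$. In particular, they hold with probability one if $\beta_t$ is nonincreasing.*

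*(a) The sequence $\theta_t$ converges to its set $L$ of limit points, which is compact and invariant: through each point of $L$ passes a solution $z:\mathbb R\to L$ of (4).*

*(b) If Assumption 7 holds, then $L\subset Z$. Thus $\theta_t$ converges to a compact set of stationary points of (4).*

## 5 Examples

We give two counterexamples, proved in Appendix C, and then apply Theorem 3 to the test environment of [1].

In both counterexamples agents $2,\dots,N$ are idle. An idle agent has one local state, zero reward, the feature $1$ and $v_0^i=0$. Whatever its parameter, it chooses uniformly between two actions that have no effect. Its TD error and score vanish, so we omit its coordinates and have $\delta=\delta^1/N$.

### 5.1 A policy that rotates forever

Let the states and the actions of agent 1 be the four vectors $\pm e_1,\pm e_2\in\mathbb R^2$. The next state is the action just taken. The features are the indicators of the four states, so the critic can represent the value function exactly.

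Let $\Theta=[-2,2]^2$. Choose a smooth map $m:\mathbb R^2\to\mathbb R^2$ with $|m|\le1/4$ and $m(\theta)=\theta/(4|\theta|)$ for $|\theta|\ge1/2$. For a constant $c>0$, set
$$\pi_\theta(a\mid s)=\frac14+\frac12a^Tm(\theta),\qquad r^1(s,a)=c\Big(\det(s,a)+\frac{1-\gamma}{8}\,e_1^Ta\Big).$$
Start from $v_0=0$ and $\theta_0=(2,0)$. Since $\pi_\theta\ge1/8$, Assumptions 2–4 and 6 hold.

**Proposition 4.** *Take any $N\ge1$, $K\ge0$ and $\gamma\in[0,1)$, and any step sizes that satisfy Assumption 5 and $\beta_t\le1$. Choose $c>0$ with $16Kc^2\sum_t\alpha_t^2\le(1-\gamma)^2$.*

*(a) Every stationary point has $|\theta|<1$, whereas $|\theta_t|\ge\sqrt2$ for all $t$ on every sample path. Hence the Claim is false.*

*(b) With probability one, $\liminf_tJ(\theta_t)=\min_\Theta J<\max_\Theta J=\limsup_tJ(\theta_t)$.*

The step sizes may be decreasing, so Assumption 7 cannot be deleted from Theorem 3(b).

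### 5.2 Irregular step sizes

The second example shows that the restriction to $\Omega_0$ cannot be deleted either, even when a potential exists.

**Proposition 5.** *For every $\varepsilon>0$ there is an instance satisfying Assumptions 1–7 in which, with probability at least $1-\varepsilon$, the critic diverges and $\theta_t$ jumps back and forth between two nonstationary points.*

### 5.3 The test environment of [1]

There are $N=5$ agents with states and actions in $\{0,1\}$. Agent 1 receives $r^1=\frac1{2N}\sum_i(s^i+a^i)$, and the others receive zero. Each next local state equals $1$ with probability $r^1$, and we take these draws to be independent. In place of the neural networks used in [1], we take tabular critics and logistic actors with one parameter per local state.

The TD fixed points of agents $2,\dots,N$ are zero. Let $V(0),V(1)$ be the entries of the fixed point of agent 1, and put $\lambda=1+\gamma(V(1)-V(0))$. Then
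$$\mathbb E[\delta^1\mid s,a]=\lambda r^1(s,a)+\gamma V(0)-V(s^1).$$
In stationarity this has conditional mean zero given $s^1$. Hence $V(1)-V(0)=\lambda D$, where
$$D=\mathbb E[r^1\mid s^1=1]-\mathbb E[r^1\mid s^1=0]\in[-1,1].$$
It follows that $\lambda=1/(1-\gamma D)>0$.

Since $r^1$ is strictly increasing in each $a^i$, every coordinate of $g$ is positive. So $Z$ is the upper corner of $\Theta$, and Assumption 7 holds with $F=\sum_j\theta_j$. For nonincreasing $\beta_t$, Theorem 3 shows that every agent learns to play $1$ with the largest probability that $\Theta$ allows.

## 6 Conclusion and future work

The convergence theorem of [1] does not hold as stated, even with a tabular critic and no delay. It becomes true when the critic step size is nonincreasing and Assumption 7 holds, and it then follows from a single averaging lemma. We have not determined whether the empty-interior part of Assumption 7 can be removed. It would also be useful to find wider classes of networked problems that satisfy its sign condition.

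## Appendix A. Stochastic Approximation

### A.1 Frozen policies

**Lemma 6.** *Under Assumptions 2–4 and 6:*

*(a) $P_\theta^n(s,\cdot)\to d_\theta$ uniformly in $\theta$ and $s$.*

*(b) There is $\mu>0$ such that $w^T\bar A(\theta)w\ge\mu|w|^2$ for all $w$ and $\theta$.*

*(c) The map $v^*$ is Lipschitz, and $\bar A$, $\bar b$, $H$ and $g$ are continuous.*

*Proof.* (a) The policies are positive, so the zero pattern of $P_\theta$ does not depend on $\theta$. By irreducibility, aperiodicity and compactness, there are $q$ and $\varepsilon>0$ such that all entries of every $P_\theta^q$ are at least $\varepsilon$. Doeblin's bound puts $P_\theta^n(s,\cdot)$ within $(1-\varepsilon)^{\lfloor n/q\rfloor}$ of $d_\theta$ in total variation. Also $d_\theta\ge\varepsilon$.

(b) Put $U^i(s)=\phi^i(s)^Tw^i$. In stationarity $s$ and $s'$ have the same law, so Cauchy–Schwarz gives
$$w^T\bar Aw=\sum_i\mathbb E\big[U^i(s)^2-\gamma U^i(s)U^i(s')\big]\ge(1-\gamma)\varepsilon\sum_{i,s}U^i(s)^2 .$$
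The last sum is positive definite in $w$ by Assumption 2.

(c) The vector $d_\theta$ solves the nonsingular system $d^T(I-P_\theta+\mathbf 1\mathbf 1^T)=\mathbf 1^T$. So $d_\theta$, $\bar A$, $\bar b$ and $v^*$ are continuously differentiable on the compact convex set $\Theta$. Finally, $\eta$ is continuous. ∎

### A.2 Averaging over short blocks

**Lemma 7.** *Suppose Assumptions 2–4 and 6 hold. Let $f(\theta,\xi)$ be vector-valued and continuous in $\theta$. Let $\epsilon_t\ge0$ be deterministic, with $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2<\infty$.*

*With probability one on the event $\{\theta_{t+1}-\theta_t\to0\}$, there are times $n_0<n_1<\cdots$ with the following properties. The blocks $I_k=[n_k,n_{k+1})$ have masses $h_k=\sum_{t\in I_k}\epsilon_t\in(0,1]$, with $h_k\to0$ and $\sum_kh_k=\infty$, and*
$$\Big|\sum_{t\in I}\epsilon_t\big(f(\theta_t,\xi_t)-\bar f(\theta_t)\big)\Big|\le h_k^2\qquad\text{for every interval }I\subset I_k.\tag{6}$$

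*Proof.* Subtracting $\bar f$, we may assume $\bar f=0$. Let $f_j(\theta,s)$ be the expectation of $f(\theta,\xi_j)$ when $s_0=s$ and the policy is frozen at $\theta$. Each $f_j$ is continuous in $\theta$, and $\sup|f_j|\to0$ by Lemma 6(a). Define
$$M_t^0=f(\theta_t,\xi_t)-f_0(\theta_t,s_t),\qquad M_t^j=f_{j-1}(\theta_t,s_{t+1})-f_j(\theta_t,s_t)\quad(j\ge1).$$
For each $j$ these variables are bounded and have conditional mean zero given $(s_0,a_0,\dots,s_t)$. By the $L^2$ martingale convergence theorem, with probability one all the series $\sum_t\epsilon_{t+j}M_t^j$ converge.

For fixed $q$ and $t\ge q$, telescoping gives
$$f(\theta_t,\xi_t)=\sum_{j=0}^qM^j_{t-j}+f_q(\theta_{t-q},s_{t-q})+\sum_{j=0}^{q-1}\big[f_j(\theta_{t-j},s_{t-j})-f_j(\theta_{t-j-1},s_{t-j})\big].$$
On our event the last sum tends to zero by uniform continuity.

Let $\omega_n$ be the supremum of $|\sum_{t\in I}\epsilon_tf(\theta_t,\xi_t)|$ over intervals $I\subset[n,\infty)$ with $\sum_{t\in I}\epsilon_t\le1$. The identity above shows that $\limsup_n\omega_n\le\sup|f_q|$ for every $q$. Hence $\omega_n\to0$.

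Choose $n_0$ with $\sqrt{\omega_{n_0}}+\sup_{t\ge n_0}\epsilon_t\le1$. End the block that starts at $n_k$ as soon as its mass exceeds $\sqrt{\omega_{n_k}}$. Then
$$\sqrt{\omega_{n_k}}<h_k\le\sqrt{\omega_{n_k}}+\sup_{t\ge n_k}\epsilon_t .$$
So $0<h_k\le1$ and $h_k\to0$, and the left side of (6) is at most $\omega_{n_k}<h_k^2$. The blocks cover $[n_0,\infty)$, so $\sum_kh_k=\infty$. ∎

## Appendix B. Proofs of Convergence Theorems

We use Lemma 7 twice: for $f=(A,b)$ with $\epsilon_t=\beta_t$, and for $f=H$ with $\epsilon_t=\alpha_t$. Fix a path in $\Omega_0$ outside the corresponding null sets. The rest of the argument is deterministic. Since $\theta_{t+1}-\theta_t\to0$, we have $x_t-\theta_t\to0$, and this is all we need to know about the delay.

### B.1 Proof of Theorem 2

Take the blocks for $\beta_t$ and put $w_k=v_{n_k}$. Since $|v_{t+1}-v_t|\le C\beta_t(1+|v_t|)$ and $h_k\le1$, the quantity $1+|v_t|$ grows by at most a factor $e^C$ within a block. Hence
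$$|v_t-w_k|\le Ch_k(1+|w_k|)\qquad(t\in I_k).\tag{7}$$

Let $A_k$ and $b_k$ be the averages of $\bar A(\theta_t)$ and $\bar b(\theta_t)$ over $I_k$, with weights $\beta_t/h_k$. Summing (1) over the block and using (7) and (6) gives
$$w_{k+1}=w_k+h_k(b_k-A_kw_k)+O\big(h_k^2(1+|w_k|)\big).\tag{8}$$
By Lemma 6(b), $\|I-h_kA_k\|\le1-\mu h_k+O(h_k^2)$. For large $k$, therefore,
$$|w_{k+1}|\le(1-\mu h_k/2)|w_k|+Ch_k\le\max\{|w_k|,2C/\mu\}.$$
So $w_k$ is bounded, and by (7) so is $v_t$.

Now $Y_t$ is bounded and $\alpha_t=o(\beta_t)$, so $x_t-x_{n_k}=o(h_k)$ uniformly for $n_k\le t\le n_{k+1}$. Put $w_k^*=v^*(x_{n_k})$. Lemma 6(c) gives $w^*_{k+1}-w_k^*=o(h_k)$. Together with $x_t-\theta_t\to0$, it also gives $b_k-A_kw_k^*\to0$. Substituting in (8), we obtain for large $k$
$$|w_{k+1}-w_{k+1}^*|\le(1-\mu h_k/2)\,|w_k-w_k^*|+o(h_k).$$

For each $\varepsilon>0$, the positive part of $|w_k-w_k^*|-\varepsilon$ is thus eventually multiplied by at most $1-\mu h_k/2$ at every step. Since $\sum_kh_k=\infty$, we get $w_k-w_k^*\to0$. By (7) and the uniform continuity of $v^*$, it follows that $v_t-v^*(\theta_t)\to0$.

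We did not use $\sum_t\alpha_t=\infty$, so the proof covers a frozen policy. ∎

### B.2 Proof of Theorem 3

The statement about nonincreasing $\beta_t$ follows from Lemma 1. Take the blocks for $\alpha_t$ and put $y_k=x_{n_k}$.

**Each block is an Euler step.** We show that
$$y_{k+1}=\Pi[y_k+h_kg(y_k)]+o(h_k)=y_k+h_k\big(G_{h_k}(y_k)+o(1)\big).\tag{9}$$

By Theorem 2, $Y_t=H(\theta_t,\xi_t)+o(1)$, and $Y_t$ is bounded. So $x_t-y_k=O(h_k)$ on $I_k$. In particular, $y_k$ and $\theta_t$ have the same set $L$ of limit points, and $g(\theta_t)=g(y_k)+o(1)$ on $I_k$. By (6), uniformly for $n_k\le n\le n_{k+1}$,
$$S_n:=\sum_{t=n}^{n_{k+1}-1}\alpha_tY_t=T_n\,g(y_k)+o(h_k),\qquad T_n:=\sum_{t=n}^{n_{k+1}-1}\alpha_t\in[0,h_k].$$

Consider one coordinate, with range $[l,u]$, and suppress its index. For large $k$, only the endpoint nearer to $y_k$ can clip the iterates of the block or the Euler step. By symmetry, let it be $l$. Unrolling $x_{t+1}=\max\{x_t+\alpha_tY_t,\,l\}$ gives
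$$y_{k+1}=\max\Big\{y_k+S_{n_k},\ l+\max_{n_k<n\le n_{k+1}}S_n\Big\}.$$
Replace each $S_n$ by $T_ng(y_k)$, at a cost of $o(h_k)$. If $g(y_k)\ge0$, the first entry is the larger one. If $g(y_k)<0$, the inner maximum is $0$, attained at $n=n_{k+1}$. In both cases the result is $\max\{y_k+h_kg(y_k),\,l\}$, which proves (9).

**Part (a).** A bounded sequence converges to its compact set of limit points, so only invariance needs proof. Join the points $y_k$ by a piecewise linear curve $y(\cdot)$ that takes time $h_k$ from $y_k$ to $y_{k+1}$. This curve is Lipschitz and is defined on $[0,\infty)$.

Let $\vartheta\in L$ and choose $\tau_n\to\infty$ with $y(\tau_n)\to\vartheta$. By Arzelà–Ascoli, a subsequence of $y(\tau_n+\cdot)$ converges locally uniformly to a Lipschitz curve $z:\mathbb R\to L$ with $z(0)=\vartheta$. Fix a coordinate $j$ and a time $\tau$ at which $z$ is differentiable. There are two cases.

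- Suppose that $z_j(\tau)$ is interior to $[l_j,u_j]$, or that $g_j(z(\tau))$ points strictly inward. Then $[G_h]_j=g_j$ on a neighborhood of $z(\tau)$ for all small $h$. Integrating the slopes in (9) near $\tau$ and passing to the limit gives $\dot z_j(\tau)=g_j(z(\tau))=G_j(z(\tau))$.
- Otherwise $z_j(\tau)$ is an endpoint and $G_j(z(\tau))=0$. Since $z_j$ has an extremum at $\tau$, we also have $\dot z_j(\tau)=0$.

Thus $z$ solves (4).

**Part (b).** Put $R=\nabla F^TG_1$. By (5) and Assumption 7, $R$ is continuous and nonnegative, and it vanishes exactly on $Z$. For the same reasons,
$$\nabla F^TG\ge\nabla F^TG_h\ge R\qquad(0<h\le1).\tag{10}$$
Hence (9) gives
$$F(y_{k+1})-F(y_k)\ge h_k\big(R(y_k)+o(1)\big).\tag{11}$$

Suppose that $F(y_k)$ does not converge. Choose a level $\ell\notin F(Z)$ strictly between its lower and upper limits. Then $F(y_k)\ge\ell>F(y_{k+1})$ for infinitely many $k$. A limit point $\vartheta$ of these $y_k$ has $F(\vartheta)=\ell$, and $R(\vartheta)=0$ by (11). So $\ell\in F(Z)$, a contradiction.

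Therefore $F$ is constant on $L$. Along any solution $z$ from part (a), we have $0=\nabla F(z)^TG(z)\ge R(z)\ge0$ almost everywhere. By continuity $R(z(0))=0$. Since $z(0)$ can be any point of $L$, we conclude that $L\subset Z$. ∎

## Appendix C. Proofs for the Counterexamples

### C.1 Proof of Proposition 4

**The mean update.** Write $w^\perp=(-w_2,w_1)$, so that $\det(w,a)=a^Tw^\perp$. Since $\sum_aa=0$ and $\sum_aaa^T=2I$, the mean action is $m=m(\theta)$. In stationarity $s$ and $a$ are independent, each with mean $m$. The function
$$V(s)=c\big(\det(s,m)+m_1/8\big)$$
satisfies the Bellman equation, because $\det(m,m)=0$. So it is both the value function and the tabular fixed point $v^*(\theta)$. Consequently $J(\theta)=c\,m_1(\theta)/(8N)$.

Let $|\theta|\ge1$ and let $\varphi$ be its polar angle. Then
$$\nabla\pi_\theta(a\mid s)=\tfrac12(a^Tm^\perp)\nabla\varphi,\qquad\nabla\varphi=\theta^\perp/|\theta|^2 .$$
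As $\pi_\theta\ge1/8$ and $|m|=1/4$, this shows that
$$\theta^T\eta(\theta,\xi)=0,\qquad|\eta(\theta,\xi)|\le1.\tag{12}$$

Averaged over $s$, the TD error $r^1(s,a)+\gamma V(a)-V(s)$ equals $c(1-\gamma)\,a^T(m^\perp+e_1/8)$ plus a term that does not depend on $a$. Multiplying by $\nabla\pi_\theta(a\mid s)/N$ and summing over $a$ gives
$$g(\theta)=\frac{c(1-\gamma)}{N}\big((m^\perp+e_1/8)^Tm^\perp\big)\nabla\varphi=\frac{c(1-\gamma)}{32N}(2-\sin\varphi)\,\nabla\varphi.\tag{13}$$

**The stationary points.** At a stationary point, every nonzero $g_j$ points outward from $\theta_j=\pm2$. So either $g=0$ or $\theta^Tg>0$. For $|\theta|\ge1$, (13) shows that $g\ne0$ and $\theta^Tg=0$. Hence $Z\subset\{|\theta|<1\}$.

**The iterates.** Since $\beta_t\le1$, update (1) replaces one entry of $v_t$ by a convex combination of that entry and $r^1+\gamma v_t(s_{t+1})$. As $|r^1|\le2c$, all entries stay within $2c/(1-\gamma)$ of zero. Thus $|\delta(v_t,\xi_t)|\le B:=4c/(1-\gamma)$.

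We prove $|x_t|\ge\sqrt2$ by induction, starting from $|x_0|=2$. Suppose it holds up to time $t$, and let $n\le t$. By (12), $Y_n$ is orthogonal to $\theta_n$ and $|Y_n|\le B$. Setting $\alpha_j=0$ for $j<0$, we also have $|x_n-\theta_n|\le B\sum_{j=1}^K\alpha_{n-j}$. Hence
$$|x_n+\alpha_nY_n|^2\ge|x_n|^2+2\alpha_nY_n^T(x_n-\theta_n)\ge|x_n|^2-2B^2\sum_{j=1}^K\alpha_n\alpha_{n-j}.$$
Projection onto $[-2,2]^2$ does not change $\min\{|x|^2,4\}$. Summing over $n\le t$ and applying Cauchy–Schwarz gives
$$|x_{t+1}|^2\ge4-2KB^2\sum_n\alpha_n^2\ge2 .$$
This proves (a).

**The objective.** The critic is bounded, so Theorem 3(a) applies. With probability one it provides a solution $z:\mathbb R\to L$. On the compact set $\{\theta\in\Theta:|\theta|\ge1\}$, the field $g$ is a positive multiple of $\nabla\varphi$, and there is no stationary point. By (5), the continuous function $\nabla\varphi^TG_1$ has a positive minimum there.

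The polar angle of $z$ has derivative $\nabla\varphi^TG\ge\nabla\varphi^TG_1$ almost everywhere, so $L$ contains points of every angle. On $L$ we have $J=c\cos\varphi/(32N)$, while $|J|\le c/(32N)$ on all of $\Theta$. This proves (b). ∎

### C.2 Proof of Proposition 5

**The instance.** Take $\gamma=1/2$, $K=1$ and $\Theta=[0,1]$. The states form two directed cycles, of lengths 3 and 5, which share one state called the hub. The critic is scalar. Starting from the hub, the feature values are $(0,1,4)$ along the short cycle and $(0,-1,-2,-6,0)$ along the long one.

At the hub the agent chooses the short cycle with probability
$$\psi(\theta)=0.01+1.98\,\theta-\theta^2\in(0,1).$$
This choice earns reward $1$, and all other rewards are zero. Away from the hub the actions are uniform and have no effect. Note that $\psi(0)=0.01$, $\psi(1)=0.99$, $\psi'(0)=1.98$ and $\psi'(1)=-0.02$. Let
$$\beta_t=\tfrac1{72}(t+1)^{-2/3}\ \ (t\text{ even}),\qquad\beta_t=\tfrac1{72}(t+1)^{-2}\ \ (t\text{ odd}),\qquad\alpha_t=\beta_t^{3/2}.$$
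Start at the hub with $\theta_0=0$ and $v_0>0$. Assumptions 1–6 hold.

The hub has feature $0$, so $b=0$ and $v^*=0$. Therefore $g(\theta)=d_\theta(\mathrm{hub})\,\psi'(\theta)/N$ and $Z=\{0.99\}$. Assumption 7 holds with $F=\psi$.

The critic update is $v_{t+1}=(1+\beta_t\kappa_t)v_t$, where $\kappa_t=\phi(s_t)\big(\phi(s_{t+1})/2-\phi(s_t)\big)$. Along the two cycles, $\kappa_t$ takes the values $(0,1,-16)$ and $(0,0,2,-36,0)$. Each factor $1+\beta_t\kappa_t$ is at least $1/2$, so $v_t>0$.

**An auxiliary process.** Let $0=t_0<t_1<\cdots$ be the visits to the hub. Both cycles have odd length, so $t_n\equiv n\pmod2$. Also $3n\le t_n\le5n$. Consider the process that uses the parameter $n\bmod2$ at time $t_n$.

Let $X_n$ be the sum of $\kappa_t$ over the even times in $[t_n,t_{n+1})$. These variables are independent and bounded, and
$$\mathbb EX_n=0.99\cdot2-0.01\cdot16=1.82\ \ (n\text{ even}),\qquad\mathbb EX_n=0.99\cdot1-0.01\cdot36=0.63\ \ (n\text{ odd}).$$
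Over one cycle,
$$\log v_{t_{n+1}}-\log v_{t_n}=\tfrac1{72}(t_n+1)^{-2/3}X_n+O\big((n+1)^{-4/3}\big).$$
The time $t_n$ is determined by the earlier cycles. So the partial sums of $\sum_n(t_n+1)^{-2/3}(X_n-\mathbb EX_n)$ form an $L^2$-bounded martingale, which converges. It follows that $\liminf_tt^{-1/3}\log(v_t/v_0)>0$ with probability one.

Since $\alpha_t$ decays only polynomially, $\inf_t\alpha_tv_t/v_0>0$ with probability one. The law of this infimum does not depend on $v_0$. For large $v_0$, the event
$$E=\{\alpha_tv_t\ge100N\text{ for all }t\}$$
thus has probability at least $1-\varepsilon$.

**Comparison with the algorithm.** Away from the hub, $Y_t=0$. At the hub, $NY_t$ equals $(1+v_t/2)\psi'/\psi$ if the short cycle is chosen, and $(v_t/2)\psi'/(1-\psi)$ otherwise. For $\theta_t\in\{0,1\}$, both expressions point toward the opposite endpoint and have size at least $v_t/100$.

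So if $\alpha_tv_t\ge100N$, update (2) sends the parameter to the opposite endpoint at time $t+2$, before the next visit to the hub. Drive the algorithm and the auxiliary process with the same uniform random variables. By induction on $n$, their states and critics coincide on $E$. On that event $v_t\to\infty$, and $\theta_t$ jumps back and forth between $0$ and $1$, neither of which lies in $Z$. ∎
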